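# Defining Actual Cause by Nested Lewisian Counterfactuals in Uniquely Solvable Boolean Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Aguilera-Ventura, Liu, Lorini and Rozplokhas gave a semantics for counterfactuals over causal bases, and stated that an unnested formula expresses Halpern's notion of actual cause at every acyclic equational state. We show that this statement is false, and that no formula built from the same data can repair it. We then prove a definability theorem in the same semantics for a larger class: the Boolean equational states in which every intervention has a unique solution, with or without feedback. Our formula has polynomial size and conditional depth four. It depends only on the candidate cause, the effect, the list of variables and the list of variables with non-constant equations. Interventionist conditionals are definable under the same assumptions. On acyclic states, with no bound on size, the least depth that defines actual cause from these data is exactly two. On arbitrary equational states no depth suffices.

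## 1 Introduction

Counterfactuals have two standard semantics. Lewis [15] evaluates them at the closest worlds that satisfy the antecedent, whereas Pearl [18] evaluates them by intervening on structural equations. Definitions of actual cause, including Halpern's modified definition [11], are usually stated in the second way.

Aguilera-Ventura et al. [1] proposed to do without interventions. Their states consist of a valuation and a base of propositional laws, and closeness is computed from the facts and laws that two states share. Their main theorem states that, at acyclic states, actual cause is expressed by a conjunction of unnested counterfactuals. The interest of such a statement is that *the formula does not depend on the equations*. If it could, any property of a state would be defined by choosing $\top$ or $\bot$.

There is an obstacle. The similarity relation treats an equation as a constraint, and does not see which variable is on its left-hand side. A closest state may therefore preserve a law by changing a cause along with its effect. We show that the theorem of [1] fails in both directions for this reason (Proposition 2).

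Nested counterfactuals overcome the obstacle. Two successive suppositions reveal whether some law holds in both supposed situations, and we prove that this information identifies the variable that each law governs. Call the *signature* of a state its set of $n$ variables together with the subset of those having non-constant equations. We obtain the following results.

- A formula of size $O(n^4+|\omega|)$ and depth four, depending only on $\lambda$, $\omega$ and the signature, expresses that $\lambda$ is an actual cause of $\omega$ (Theorem 1). It uses auxiliary atoms, taken to be false initially. It is correct whenever interventions have unique solutions, so acyclicity is not needed. By comparison, the formula of [1] is exponential in the length of $\lambda$.
- The same holds for every interventionist conditional (Corollary 1).
- On acyclic states, depth two suffices if size is unrestricted (Theorem 2), and depth one does not (Theorem 3).
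- No depth suffices if we omit either unique solvability or the list of variables with non-constant equations (Theorem 3).

Section 2 reviews earlier work and Section 3 recalls the semantics. Section 4 gives the counterexample and the main theorem, and Section 5 examines what the reduction requires. The appendices contain the proofs.

## 2 Related Work

The closest work is [1], which builds on the rule-based semantics of Lorini [17] and on the account of actual cause by de Lima and Lorini [4]. We keep its states, similarity relation, language and definition of cause. Our references to its numbered results follow the arXiv version. None of our proofs relies on them.

Galles and Pearl [6], Halpern [10] and Zhang [21] compare causal models with closest-world semantics by reading "after setting $X$ to $x$" as "if $X=x$ were the case". Halpern shows that this reading works for acyclic models but not for all uniquely solvable ones. Corollary 1 covers uniquely solvable Boolean models because it uses a different, nested translation. Halpern and Pass [13] define actual cause in general counterfactual structures, and recover the modified definition in structures that strongly correspond to an acyclic model. There the similarity relation is assumed to respect the direction of each equation. Here the direction has to be recovered.

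Several of our tools come from elsewhere. Describing closest states by maximal consistent sets of premises is standard [7, 16]. Nested counterfactuals are used to simulate Boolean quantifiers by Eiter and Gottlob [5] and in the hardness proof of [1]. Recovering causal direction from unlabelled equations goes back to Simon [19]. Step 1 in the proof of Lemma 2 is the outmap property of unique sink orientations, due to Szabó and Welzl [20], and we include a proof for completeness.

## 3 Formal Framework

The definitions in Sections 3.1 and 3.2 are those of [1].

### 3.1 Semantics

Let $\mathbb P$ be a countably infinite set of atoms. We write $\mathbb P(\cdot)$ for the atoms occurring in a formula or set of formulas, and $\Delta$ for symmetric difference.

**Definition 1 (States and similarity).** A *state* is a pair $S=(C,V)$, where the *base* $C$ is a set of propositional formulas and the *valuation* $V\subseteq\mathbb P$ satisfies all of them. The state $(C',V')$ is *at least as close* to $S$ as $(C'',V'')$, written $(C'',V'')\preceq_S(C',V')$, if
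$$C\cap C''\subseteq C\cap C'\quad\text{and}\quad V\Delta V'\subseteq V\Delta V''.$$

For a finite or infinite set $\Gamma$ of propositional formulas, the *context* $\mathbf S^\Gamma$ consists of the states whose base is included in $\Gamma$. Taking all formulas gives the *universal context* $\mathbf S$, which is meant when no context is specified.

### 3.2 Language

The language $\mathcal L$ is generated by
$$\varphi::=p\mid\top\mid\triangle\omega\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\mathrel{\Box\!\to}\varphi,$$
where $\omega$ is propositional. The might-conditional $\varphi\mathrel{\Diamond\!\to}\psi$ abbreviates $\neg(\varphi\mathrel{\Box\!\to}\neg\psi)$. The *depth* of a formula is its nesting depth of conditionals.

**Definition 2 (Satisfaction).** Fix a context containing $S=(C,V)$. The atom $p$ holds at $S$ if $p\in V$, and $\triangle\omega$ holds if $\omega\in C$. A state of the context is *$\varphi$-closest* to $S$ if it satisfies $\varphi$ and no strictly closer state of the context does. The formula $\varphi\mathrel{\Box\!\to}\psi$ holds at $S$ if $\psi$ holds at all $\varphi$-closest states.

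A closest state may contain new formulas that were not in $C$. These affect any conditional evaluated there, and our construction has to allow for them.

### 3.3 Some Properties

For a base $K$ and a valuation $W$, let $K[W]$ be the set of members of $K$ true in $W$. For a finite set $Y$ of atoms, choose distinct atoms $c_q,d_q\notin Y$ for $q\in Y$, called *selectors*, and put
$$\sigma_Y=\bigwedge_{q\in Y}\big((c_q\leftrightarrow q)\wedge(d_q\leftrightarrow\neg q)\big).$$
Part (c) below says when supposing $\sigma_Y$ amounts to choosing the values of $Y$ freely.

**Proposition 1.** *Let $(K,W)\in\mathbf S^\Gamma$ and let $\alpha$ be propositional. Closeness refers to $(K,W)$ in the context $\mathbf S^\Gamma$.*

*(a) Every $\alpha$-closest state $(K',W')$ has $K[W']\subseteq K'$.*

*(b) For every valuation $W'\models\alpha$ there is an $\alpha$-closest state $(K'',W'')$ with $K[W']\subseteq K''$ and $W\Delta W''\subseteq W\Delta W'$.*

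*(c) Suppose that the selectors of $\sigma_Y$ are false in $W$. Suppose also that each member of $K$ is equivalent to a formula without these selectors whose atoms lie all inside $Y$ or all outside $Y$. For $A\subseteq Y$, let $W_A$ be the valuation that satisfies $\sigma_Y$, has $W_A\cap Y=A$, and agrees with $W$ outside $\mathbb P(\sigma_Y)$. Then every $\sigma_Y$-closest state has some $W_A$ as its valuation, and every $(K[W_A],W_A)$ is $\sigma_Y$-closest.*

## 4 Actual Cause

We first recall equational states, interventions and actual cause. We then refute the reduction of [1] and give ours.

### 4.1 Equational States

**Definition 3 (Equational state and signature).** A state $S=(C,V)$ is *equational* if $C=\{\epsilon_p:p\in\mathit{end}(S)\}$ for a finite set $\mathit{end}(S)$ of *endogenous* variables, where $\epsilon_p$ has the form $p\leftrightarrow f_p$ and $p\notin\mathbb P(f_p)$. The other members of $N=\mathbb P(C)$ are *exogenous*. Let $D$ be the set of endogenous $p$ for which $f_p$ is neither a tautology nor a contradiction. The *signature* of $S$ is $(N,D)$.

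The state is *acyclic* if the graph with an edge from $q$ to $p$ whenever $q\in\mathbb P(f_p)$ is acyclic. We write $\lambda^{exo}_S$ for the conjunction of the true literals over exogenous variables.

A *world* is a set $A\subseteq N$, viewed as an assignment to $N$. Let $f_p(A)$ be the truth value of $f_p$ at $A$, and put
$$A^p=A\Delta\{p\},\qquad L(A)=\{p\in D:A\models\epsilon_p\}.$$
Since $p$ does not occur in $f_p$,
$$\text{each }p\in D\text{ belongs to exactly one of }L(A)\text{ and }L(A^p).\tag{1}$$

**Example 1 (Firing squad, after [18]).** A court order $u$ makes a captain give a signal $s$, at which two soldiers shoot ($x$ and $y$). The state $S_0$ has
$$C_0=\{s\leftrightarrow u,\ x\leftrightarrow s,\ y\leftrightarrow s\},\qquad V_0=\{u,s,x,y\}.$$

### 4.2 Interventions

An *intervention* $E$ on $Y\subseteq\mathit{end}(S)$ consists of one of the formulas $p\leftrightarrow\top$, $p\leftrightarrow\bot$ for each $p\in Y$. We write $\widehat E$ for the corresponding conjunction of literals.

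**Definition 4 (Unique solvability).** A *solution* of an intervention $E$ on $Y$ is a world satisfying $\widehat E$, $\lambda^{exo}_S$ and all $\epsilon_p$ with $p\in\mathit{end}(S)\setminus Y$. The equational state $S$ is *uniquely solvable* if every intervention has exactly one solution.

This is the condition of [9], required only for the actual values of the exogenous variables. Acyclic states satisfy it, since their equations can be solved in topological order. So do some cyclic states.

**Example 2 (Feedback, see [2]).** Take $V=\emptyset$ and the equations
$$x\leftrightarrow(\neg y\wedge z),\qquad y\leftrightarrow(\neg z\wedge x),\qquad z\leftrightarrow(\neg x\wedge y).$$
Their only solution is $\emptyset$. Fixing any variable makes one of the two remaining right-hand sides constant, so this state is uniquely solvable.

### 4.3 Formalization of Actual Cause

A *term* is a possibly empty conjunction of literals over distinct atoms. From now on, $\lambda$ is a term over endogenous variables and $\omega$ is a propositional formula over $N$. The next definition comes from [1, 4], and agrees with [11] on acyclic states.

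**Definition 5 (Actual cause).** $\mathsf{But}(S,\lambda,\omega)$ holds if there are an intervention $E$ on $\mathbb P(\lambda)$ and an intervention $E'$ on a disjoint set such that $V\models\widehat{E'}$ and every solution of $E\cup E'$ falsifies $\omega$. The term $\lambda$ is an *actual cause* of $\omega$ at $S$ if $V\models\lambda\wedge\omega$, $\mathsf{But}(S,\lambda,\omega)$ holds, and $\mathsf{But}(S,\lambda',\omega)$ fails for every proper subterm $\lambda'$.

For a world $B$, let
$$M(B)=\big(B\Delta(V\cap N)\big)\setminus L(B).$$
These are the *unexplained changes* of $B$: the variables that have left their actual value although no equation requires it.

**Lemma 1.** *Let $S$ be uniquely solvable. Then $\lambda$ is an actual cause of $\omega$ at $S$ if and only if $V\models\lambda\wedge\omega$ and $\mathbb P(\lambda)$ is an inclusion-minimal member of $\{M(B):B\subseteq N,\ B\models\neg\omega\}$.*

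Theorem 12 of [1] states that, at acyclic states, being an actual cause is equivalent to
$$\lambda\wedge\big((\overline\lambda\wedge\lambda^{exo}_S)\mathrel{\Diamond\!\to}\neg\omega\big)\wedge\bigwedge_{\lambda'}\big((\lambda'\wedge\lambda^{exo}_S)\mathrel{\Box\!\to}\omega\big).\tag{2}$$
Here $\overline\lambda$ negates each literal of $\lambda$, and $\lambda'$ ranges over terms on proper subsets of $\mathbb P(\lambda)$.

**Proposition 2.** *At the state $S_0$ of Example 1, with $\omega=x\vee y$:*

*(a) the term $x$ satisfies (2) but is not an actual cause;*

*(b) the term $x\wedge y$ is an actual cause but does not satisfy (2).*

The reason is that one closest way for the first soldier not to shoot is for the captain not to signal. Fixing the exogenous variables does not prevent this backtracking.

### 4.4 Reduction to Counterfactuals

By Lemma 1, it is enough to express "$B$ obeys the equation of $p$" without quoting that equation. We reduce this to a relation that does not refer to left-hand sides. Call two worlds *orthogonal*, written $A\perp B$, if $L(A)\cap L(B)=\emptyset$. Let $Q$ be the set of worlds that agree with $V$ on $N\setminus D$.

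**Definition 6 (Calibration).** A *calibration* consists of a strict linear order $<$ on $D$, worlds $Z\in Q$ and $A_p\in Q$ for $p\in D$, and worlds $B_{pq}$ for distinct $p,q\in D$, such that

1. $Z\perp Z$, and $A_p\neq Z$ for all $p$;
2. whenever $p<q$, we have $A_p\perp A_q$, $A_p\perp B_{pq}$ and $A_p\perp(B_{pq})^q$.

The next lemma is the combinatorial core of the reduction.

**Lemma 2.** *Every uniquely solvable state has a calibration, and each of its calibrations satisfies $L(A_p)=\{p\}$ for all $p\in D$. Consequently, for every world $B$,*
$$p\in L(B)\iff A_p\perp B^p.$$

A calibration asserts orthogonality and never denies it. This matters because the new formulas in a closest state can make our orthogonality test fail, but cannot make it succeed wrongly.

**Registers.** We store worlds in auxiliary atoms. A *register* is a tuple $\mathbf a=(a_q)_{q\in N}$ of literals. At a valuation $W$ it *denotes* the world $\{q:W\models a_q\}$. The register $\mathbf a^p$ is $\mathbf a$ with its entry at $p$ negated. The formula $\omega[\mathbf a]$ results from replacing each $q$ in $\omega$ by $a_q$.

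Take registers $\mathbf w,\mathbf z,\mathbf a_p,\mathbf b_{pq}$ and atoms $o_{pq}$, for distinct $p,q\in D$, all made of distinct atoms outside $N$. Let $G$ be the set of these atoms. We also use four disjoint supplies of selectors outside $N\cup G$, and write $\sigma^i_Y$ for $\sigma_Y$ built from supply $i\in\{0,1,2,3\}$. The members of $G$ and the selectors are the *auxiliary atoms*.

**Testing orthogonality.** Define
$$\begin{aligned}
\mathsf{At}(\mathbf a)&=\bigwedge_{q\in N}(q\leftrightarrow a_q),\\
\mathsf{Keep}(\sigma,R)&=\bigwedge_{r\in R}\Big(\big(r\to(\sigma\mathrel{\Box\!\to}r)\big)\wedge\big(\neg r\to(\sigma\mathrel{\Box\!\to}\neg r)\big)\Big),\\
\mathsf{Void}&=\bigwedge_{q\in N}(\neg c^3_q\wedge\neg d^3_q)\wedge\bigwedge_{p\in D}\mathsf{Keep}\big(\sigma^3_{N\setminus\{p\}},\{p\}\big).
\end{aligned}$$
The formula $\mathsf{Keep}(\sigma,R)$ says that all $\sigma$-closest states agree with the current state on $R$. The formula $\mathsf{Void}$ says that each variable of $D$ would keep its value whatever values the other variables had.

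For registers $\mathbf a,\mathbf b$ over $G$, let $R$ be the set of their atoms and define
$$\begin{aligned}
\mathsf{Orth}(\mathbf a,\mathbf b)={}&\mathsf{Keep}(\sigma^1_N,R)\wedge{}\\
&\Big(\sigma^1_N\mathrel{\Diamond\!\to}\Big(\mathsf{At}(\mathbf a)\wedge\mathsf{Keep}(\sigma^2_N,R)\wedge\big(\sigma^2_N\mathrel{\Diamond\!\to}(\mathsf{At}(\mathbf b)\wedge\mathsf{Void})\big)\Big)\Big).
\end{aligned}$$
This formula supposes the first world, then the second, and checks that no non-constant equation has survived.

**Lemma 3.** *Let $(C,V)$ be an equational state with signature $(N,D)$. Let $T=(K,W)\in\mathbf S^\Gamma$ with $C\subseteq K$, and let $\mathbf a,\mathbf b$ denote $A,B$ at $W$. In the context $\mathbf S^\Gamma$:*

*(a) if $\mathsf{Orth}(\mathbf a,\mathbf b)$ holds at $T$, then $A\perp B$;*

*(b) the converse holds if $K=C$ and the selectors of supplies 1, 2 and 3 are false in $W$.*

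**The defining formula.** Let $\mathsf{Lin}$ be the evident propositional formula, of size $O(|N|^3)$, stating three conditions:

- the atoms $o_{pq}$ describe a strict linear order on $D$;
- $\mathbf z$ and all $\mathbf a_p$ agree with the current valuation on $N\setminus D$;
- each $\mathbf a_p$ denotes a different world from $\mathbf z$.

Put
$$\mathsf{Cal}=\mathsf{Lin}\wedge\mathsf{Orth}(\mathbf z,\mathbf z)\wedge\bigwedge_{p\neq q}\Big(o_{pq}\to\big(\mathsf{Orth}(\mathbf a_p,\mathbf a_q)\wedge\mathsf{Orth}(\mathbf a_p,\mathbf b_{pq})\wedge\mathsf{Orth}(\mathbf a_p,(\mathbf b_{pq})^q)\big)\Big).$$
To say that $p$ is not an unexplained change of the world stored in $\mathbf w$, put
$$\mathsf{Ok}_p=\begin{cases}(p\leftrightarrow w_p)\vee\mathsf{Orth}(\mathbf a_p,\mathbf w^p)&\text{if }p\in D,\\ p\leftrightarrow w_p&\text{if }p\in N\setminus D.\end{cases}$$
Finally, let
$$\mathsf{Wit}=\mathsf{Cal}\wedge\neg\omega[\mathbf w]\wedge\bigwedge_{p\in N\setminus\mathbb P(\lambda)}\mathsf{Ok}_p,$$
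$$\mathsf{Cause}_{N,D}(\lambda,\omega)=\lambda\wedge\omega\wedge\big(\sigma^0_G\mathrel{\Diamond\!\to}\mathsf{Wit}\big)\wedge\Big(\sigma^0_G\mathrel{\Box\!\to}\Big(\mathsf{Wit}\to\bigwedge_{p\in\mathbb P(\lambda)}\neg\mathsf{Ok}_p\Big)\Big).$$

We can now state the main result.

**Theorem 1.** *Let $S=(C,V)$ be a uniquely solvable equational state with signature $(N,D)$, at which the auxiliary atoms are false. Let $\lambda$ be a term over $\mathit{end}(S)$ and let $\mathbb P(\omega)\subseteq N$. In every context $\mathbf S^\Gamma$ with $C\subseteq\Gamma$, including the universal one,*
$$\lambda\text{ is an actual cause of }\omega\text{ at }S\iff\mathsf{Cause}_{N,D}(\lambda,\omega)\text{ holds at }S.$$
*The formula depends only on $N,D,\lambda,\omega$. It has size $O(|N|^4+|\omega|)$ and depth four, its antecedents are propositional, and it does not contain $\triangle$.*

The assumption on auxiliary atoms holds whenever $V\subseteq N$. It loses no causal model, since Definition 5 depends only on $C$ and $V\cap N$.

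The same construction expresses interventions themselves.

**Corollary 1.** *Let $S$, $\Gamma$ and $\omega$ be as in Theorem 1, and let $E$ be an intervention on $Y\subseteq\mathit{end}(S)$. The solution of $E$ satisfies $\omega$ if and only if the following formula, of size $O(|N|^4+|\omega|)$ and depth four, holds at $S$:*
$$\sigma^0_G\mathrel{\Diamond\!\to}\Big(\mathsf{Cal}\wedge(\widehat E\wedge\omega)[\mathbf w]\wedge\bigwedge_{p\in N\setminus(D\cup Y)}(p\leftrightarrow w_p)\wedge\bigwedge_{p\in D\setminus Y}\mathsf{Orth}(\mathbf a_p,\mathbf w^p)\Big).$$

For a fixed set of endogenous variables, the original and updated Halpern–Pearl definitions [12, 14] are finite Boolean combinations of interventionist conditionals. So is NESS causation as formalized by Beckers [3]. On these states they are therefore also definable at depth four, although we claim no polynomial size bound for them. An analysis of NESS causes was listed as future work in [1].

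**Example 3 (Firing squad revisited).** The worlds containing $u$ and falsifying $x\vee y$ are $\{u\}$ and $\{u,s\}$. Their unexplained changes are $\{s\}$ and $\{x,y\}$. Formula (2) accepts the first world as a witness for $x$. Our formula rejects it as such, because $\mathsf{Ok}_s$ fails, and returns the causes $s$ and $x\wedge y$.

## 5 Limits of the Reduction

Theorem 1 uses nesting, the set $D$ and unique solvability. In this section we show that none of the three can simply be omitted. We first lower the depth for acyclic states, at the price of size.

**Theorem 2.** *For all $N,D,\lambda,\omega$ there is a formula of depth at most two, without $\triangle$ and with atoms in $N$, that has the following property. At every acyclic equational state $S$ with signature $(N,D)$ and $\mathbb P(\lambda)\subseteq\mathit{end}(S)$, it holds if and only if $\lambda$ is an actual cause of $\omega$.*

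The next theorem concerns the universal context. It allows formulas of any size, with $\triangle$ and with any auxiliary atoms.

**Theorem 3.**

*(a) No formula of depth at most one expresses "$x$ is an actual cause of $y$" on the acyclic states with $N=V=\{u,x,y\}$ and $D=\mathit{end}(S)=\{x,y\}$.*

*(b) No formula of $\mathcal L$ expresses "$x$ is an actual cause of $y$" on the acyclic states with $N=V=\mathit{end}(S)=\{x,y\}$.*

*(c) No formula of $\mathcal L$ expresses "$x$ is an actual cause of $z\to y$" on the equational states with $N=V=D=\{x,y,z\}$.*

Theorem 2 and part (a) show that the least depth for acyclic states is exactly two. In part (b), the valuation and the exogenous and endogenous variables are fixed, but $D$ is not. Hence no formula depending only on $\lambda$, $\omega$ and $\lambda^{exo}_S$, as (2) does, is correct on all acyclic states. Part (c) shows that Theorem 1 does not extend to all equational states.

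## 6 Conclusion

The thesis of [1], that actual cause can be defined by Lewisian counterfactuals over causal bases, survives the failure of their formula. It requires nested conditionals and some knowledge of the state beyond its exogenous and endogenous variables. Knowing which equations are constant is enough. With that knowledge the thesis holds for all uniquely solvable Boolean states, by a formula of polynomial size, and it extends to interventionist conditionals.

Two questions remain open. We do not know whether depth two can be combined with polynomial size on acyclic states. We also do not know whether depth two suffices on all uniquely solvable states. Work on causal reasoning over time [8] suggests a further direction, since temporal order could supply part of the information that a calibration has to recover.

# Appendices

## A Proof of Proposition 1

Every state $(K',W')$ has $K\cap K'\subseteq K[W']$. Also, $(K[W'],W')$ always belongs to $\mathbf S^\Gamma$.

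**(a)** Otherwise $(K[W'],W')$ would be a strictly closer state satisfying $\alpha$.

**(b)** Let $\Theta$ consist of $K$ and all literals true in $W$. The set $\Theta[W']$ is consistent with $\alpha$. By compactness and Zorn's lemma, it extends to a subset $\Theta^*\subseteq\Theta$ that is maximal among those consistent with $\alpha$.

Take $W''\models\Theta^*\cup\{\alpha\}$ and $K''=K[W'']$. Both required inclusions follow from $\Theta[W']\subseteq\Theta^*$. The valuation of any $\alpha$-state at least as close as $(K'',W'')$ satisfies $\Theta^*$, and by maximality it satisfies no other member of $\Theta$. That state is therefore not strictly closer.

**(c)** We first note a fact that needs no hypothesis on $K$.

> (†) If the selectors of $\sigma_Y$ are false in $W$, both $W'$ and $W''$ satisfy $\sigma_Y$, and $W\Delta W''\subseteq W\Delta W'$, then $W''\cap Y=W'\cap Y$.

Indeed, for each $q\in Y$, one of $c_q,d_q$ is false in $W'$. It is false in $W$, hence in $W''$, and its value determines that of $q$.

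Now let $(K',W')$ satisfy $\sigma_Y$, and put $A=W'\cap Y$. The valuation $W_A$ agrees with $W'$ on $\mathbb P(\sigma_Y)$ and with $W$ elsewhere. Thus $W\Delta W_A\subseteq W\Delta W'$, strictly unless $W'=W_A$.

Moreover $K[W']\subseteq K[W_A]$. A member of $K$ of the "inside" kind has the same value in $W'$ and $W_A$. A member of the "outside" kind is true in $W_A$ because it is true in $W$.

So $(K[W_A],W_A)$ is at least as close as $(K',W')$, and strictly closer if $W'\neq W_A$. This proves the first assertion. For the second, a $\sigma_Y$-state at least as close as $(K[W_A],W_A)$ agrees with $A$ on $Y$, by (†). By what was just shown, it is not strictly closer. ∎

## B Reduction to Counterfactuals

### B.1 Proof of Lemma 1

Let $X=\mathbb P(\lambda)$. It suffices to prove, for every term $\lambda$ over $\mathit{end}(S)$, that $\mathsf{But}(S,\lambda,\omega)$ holds exactly when some world $B\models\neg\omega$ has $M(B)\subseteq X$. Note that for endogenous $p\notin D$, the equation $\epsilon_p$ says that $p$ has its actual value.

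Suppose that $E,E'$ witness $\mathsf{But}$, and let $B$ be the solution of $E\cup E'$. Then $B\models\neg\omega$. Take $p\in N\setminus X$. If $p\notin D$ or $p$ is set by $E'$, then $p$ has its actual value in $B$. Otherwise $p\in L(B)$. In either case $p\notin M(B)$.

Conversely, let $B\models\neg\omega$ and $M(B)\subseteq X$. Let $E$ set $X$ as in $B$. Let $E'$ fix at their actual values all endogenous variables outside $X$ on which $B$ and $V$ agree. Every variable outside $X$ on which they differ belongs to $L(B)$, so it is endogenous and obeys its equation. Thus $B$ is a solution of $E\cup E'$. It is the only one, so $\mathsf{But}$ holds. ∎

### B.2 Proof of Proposition 2

The worlds falsifying $x\vee y$ are $\emptyset$, $\{s\}$, $\{u\}$ and $\{u,s\}$. Their sets of unexplained changes are $\{u\}$, $\{u,x,y\}$, $\{s\}$ and $\{x,y\}$. By Lemma 1, $x\wedge y$ is an actual cause and $x$ is not.

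Consider the state
$$T=(\{x\leftrightarrow s,\ y\leftrightarrow s\},\{u\}).$$
Any state satisfying $\neg x\wedge u$ and at least as close to $S_0$ as $T$ contains both equations of $T$. It therefore falsifies $s$, $x$ and $y$. It can change no other atom, so its valuation is $\{u\}$ and its base cannot contain $s\leftrightarrow u$. Hence $T$ is $(\neg x\wedge u)$-closest, and
$$S_0\models(\neg x\wedge u)\mathrel{\Diamond\!\to}\neg(x\vee y).$$
Also $S_0\models u\mathrel{\Box\!\to}(x\vee y)$, since all $u$-closest states have valuation $V_0$. So (2) holds for $\lambda=x$. For $\lambda=x\wedge y$, its conjunct with $\lambda'=\neg x$ fails. ∎

This also locates the error in [1]. The proof of its Lemma 11 claims that every closest state has the valuation produced by an intervention of the kind in Definition 5. The state $T$ does not.

### B.3 Proof of Lemma 2

**Step 1.** *The map $L$ is a bijection from $Q$ to the subsets of $D$. For distinct $A,B\in Q$, some $p\in A\Delta B$ has $f_p(A)=f_p(B)$.*

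Fix $A\in Q$ and $Y\subseteq D$, and consider the worlds that agree with $A$ outside $Y$. Let $Y'\subseteq Y$. Each assignment to $Y\setminus Y'$, together with $A$, specifies an intervention on $\mathit{end}(S)\setminus Y'$, which has exactly one solution. So exactly $2^{|Y\setminus Y'|}$ of these worlds $B$ have $Y'\subseteq L(B)$.

The set $Y'$ also has $2^{|Y\setminus Y'|}$ supersets within $Y$. By downward induction on $Y'$, exactly one of these worlds has $L(B)\cap Y=Y'$.

Taking $Y=D$ gives the bijection. Taking $Y=A\Delta B$ gives some $p\in A\Delta B$ lying in exactly one of $L(A)$ and $L(B)$. As $A$ and $B$ differ on $p$, this means that $f_p(A)=f_p(B)$.

**Step 2.** For distinct $p,q\in D$, write $q\rightsquigarrow p$ if $f_p(A)\neq f_p(A^q)$ for *all* $A\in Q$. *The relation $\rightsquigarrow$ is acyclic.*

Say that $f_p$ *ignores* $q\in D$ if $f_p(A)=f_p(A^q)$ for all $A\in Q$. We prove by induction on $k\ge2$ that, if $p_1\rightsquigarrow\dots\rightsquigarrow p_k$ are distinct, then $f_{p_1}$ ignores $p_k$. This excludes $p_k\rightsquigarrow p_1$, and hence all cycles.

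Write $f_i$ for $f_{p_i}$. Each $f_i$ ignores $p_i$. Together with the induction hypothesis, this gives
$$f_i\text{ ignores }p_j\text{ whenever }i\le j\text{ and }(i,j)\neq(1,k).\tag{3}$$
Suppose that $f_1(A)\neq f_1(A^{p_k})$ for some $A\in Q$. We construct indices $1=i_1<\dots<i_m=k$ and worlds
$$H_0=A,\qquad H_t=A\Delta\{p_{i_1},\dots,p_{i_t}\}.$$
If $i_t<k$, let $i_{t+1}$ be the largest $j\le k$ with $f_j(H_t)\neq f_j(A)$.

To see that this index exists and exceeds $i_t$, take $j=i_t+1$. We have $f_j(H_{t-1})=f_j(A)$, trivially if $t=1$ and by maximality of $i_t$ otherwise. Since $p_{i_t}\rightsquigarrow p_j$, it follows that $f_j(H_t)\neq f_j(A)$.

For $2\le t\le m$, property (3) gives $f_{i_t}(H_m)=f_{i_t}(H_{t-1})\neq f_{i_t}(A)$. It also gives $f_1(H_m)=f_1(A^{p_k})\neq f_1(A)$. So $f_p(H_m)\neq f_p(A)$ for every $p\in A\Delta H_m$, contradicting Step 1.

**Step 3.** *A calibration exists.*

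By Step 1, choose $Z,A_p\in Q$ with $L(Z)=\emptyset$ and $L(A_p)=\{p\}$. By Step 2, choose a linear order in which $q\rightsquigarrow p$ implies $q<p$.

If $p<q$, then $q\rightsquigarrow p$ fails, so some $B\in Q$ has $f_p(B)=f_p(B^q)$. After replacing $B$ by $B^p$ if necessary, both $B$ and $B^q$ violate $\epsilon_p$. Take $B_{pq}=B$. The worlds $B_{pq}$ with $q<p$ are arbitrary. All conditions of Definition 6 hold.

**Step 4.** *Every calibration has $L(A_p)=\{p\}$.*

From $Z\perp Z$ we get $L(Z)=\emptyset$. As $L$ is injective on $Q$, each $L(A_p)$ is nonempty. These $|D|$ subsets of $D$ are pairwise disjoint, so $L(A_p)=\{\pi(p)\}$ for a permutation $\pi$ of $D$.

Let $p<q$. By (1), $q$ belongs to $L(B_{pq})$ or to $L((B_{pq})^q)$. Both sets are disjoint from $L(A_p)$, so $\pi(p)\neq q$. Thus $\pi(p)\le p$ for all $p$, which forces $\pi$ to be the identity.

Finally, $A_p\perp B^p$ now means $p\notin L(B^p)$. By (1), this is equivalent to $p\in L(B)$. ∎

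### B.4 Proof of Lemma 3

We begin with two facts about an arbitrary state $(J,U)\in\mathbf S^\Gamma$.

**Fact 1.** *If $\mathsf{Void}$ holds at $(J,U)$, then $J$ contains no $\epsilon_p$ with $p\in D$.*

Suppose that $\epsilon_p\in J$ with $p\in D$, and put $\sigma=\sigma^3_{N\setminus\{p\}}$. Since $f_p$ is non-constant and does not contain $p$, some world satisfies $\epsilon_p$ and differs from $U$ on $p$. Extend it to a valuation $U'\models\sigma$.

By Proposition 1(b), there is a $\sigma$-closest state $(J'',U'')$ with $\epsilon_p\in J''$ and $U\Delta U''\subseteq U\Delta U'$. By $\mathsf{Void}$, the selectors of $\sigma$ are false in $U$. So (†) shows that $U''$ and $U'$ agree on $N\setminus\{p\}$. Both satisfy $\epsilon_p$, so they also agree on $p$. Thus $U''$ differs from $U$ on $p$, contradicting $\mathsf{Keep}(\sigma,\{p\})$.

**Fact 2.** *If $J\subseteq C\setminus\{\epsilon_p:p\in D\}$ and the selectors of supply 3 are false in $U$, then $\mathsf{Void}$ holds at $(J,U)$.*

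Each member of $J$ is equivalent to a literal over $N$. So Proposition 1(c) applies with $Y=N\setminus\{p\}$, and shows that all closest states agree with $U$ on $p$.

**(a)** Let $(K_1,W_1)$ and $(K_2,W_2)$ witness the outer and inner might-conditionals of $\mathsf{Orth}(\mathbf a,\mathbf b)$. By the two $\mathsf{Keep}$ conjuncts, $W$, $W_1$ and $W_2$ agree on $R$. The $\mathsf{At}$ conjuncts then give $W_1\cap N=A$ and $W_2\cap N=B$.

If $p\in L(A)\cap L(B)$, then $\epsilon_p\in C\subseteq K$, and two applications of Proposition 1(a) give $\epsilon_p\in K_2$. This contradicts Fact 1.

**(b)** Suppose that $A\perp B$. All members of $C$ have their atoms in $N$, so Proposition 1(c) applies to $\sigma^1_N$ at $T$. It shows that $\mathsf{Keep}(\sigma^1_N,R)$ holds. It also provides a closest state with base $C[A]$ that agrees with $A$ on $N$, and with $W$ outside $\mathbb P(\sigma^1_N)$. That state satisfies $\mathsf{At}(\mathbf a)$.

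Apply Proposition 1(c) at that state to $\sigma^2_N$. We obtain $\mathsf{Keep}(\sigma^2_N,R)$, and a closest state with base $C[A]\cap C[B]$ that satisfies $\mathsf{At}(\mathbf b)$. The selectors of supply 3 are still false there. Since $A\perp B$, this base contains no $\epsilon_p$ with $p\in D$. So $\mathsf{Void}$ holds by Fact 2. ∎

### B.5 Proof of Theorem 1 and Corollary 1

Let $\mathcal T$ be the set of states that are $\sigma^0_G$-closest to $S$. The base $C$ contains no auxiliary atom. By Proposition 1(c), every member of $\mathcal T$ agrees with $V$ on $N$, and by Proposition 1(a) its base includes $C$. By Proposition 1(c) again, every assignment to $G$ is realized by a member of $\mathcal T$ whose base is exactly $C$ and in which the selectors of supplies 1, 2 and 3 are false.

*Soundness.* Suppose that $T\in\mathcal T$ satisfies $\mathsf{Cal}$ and that $\mathbf w$ denotes $B$ at $T$. By $\mathsf{Lin}$ and Lemma 3(a), the order atoms and registers describe a calibration. By Lemmas 3(a) and 2, if $\mathsf{Orth}(\mathbf a_p,\mathbf w^p)$ holds at $T$, then $p\in L(B)$. Hence, if $\mathsf{Ok}_p$ holds at $T$, then $p\notin M(B)$.

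*Completeness.* Let $B$ be any world. By Lemma 2, there is an assignment to $G$ that describes a calibration and makes $\mathbf w$ denote $B$. Let $T_B\in\mathcal T$ realize it with base $C$, as above. By both parts of Lemma 3, the $\mathsf{Orth}$ formulas express orthogonality exactly at $T_B$. So $T_B$ satisfies $\mathsf{Cal}$, and it satisfies $\mathsf{Orth}(\mathbf a_p,\mathbf w^p)$ exactly when $p\in L(B)$. It therefore satisfies $\mathsf{Ok}_p$ exactly when $p\notin M(B)$.

Put $X=\mathbb P(\lambda)$. Soundness and completeness give two equivalences:

- The conjunct $\sigma^0_G\mathrel{\Diamond\!\to}\mathsf{Wit}$ holds if and only if some $B\models\neg\omega$ has $M(B)\subseteq X$.
- The last conjunct of $\mathsf{Cause}_{N,D}$ fails if and only if some member of $\mathcal T$ satisfies $\mathsf{Wit}\wedge\mathsf{Ok}_p$ for some $p\in X$. This happens if and only if some $B\models\neg\omega$ has $M(B)\subsetneq X$.

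Lemma 1 now yields the equivalence in Theorem 1.

For the size, let $n=|N|$. Each $\mathsf{Orth}$ formula has size $O(n^2)$, since $|R|\le2n$, and there are $O(n^2)$ occurrences of such formulas. The formulas $\sigma^0_G$ and $\mathsf{Lin}$ have size $O(n^3)$, and there are three copies of $\omega$. The total is $O(n^4+|\omega|)$. The formulas $\mathsf{Keep}$ and $\mathsf{Void}$ use one level of conditionals, $\mathsf{Orth}$ adds two, and $\mathsf{Cause}_{N,D}$ adds one more.

For Corollary 1, a world $B$ is the solution of $E$ exactly when it satisfies $\widehat E$, agrees with $V$ on $N\setminus(D\cup Y)$, and has $D\setminus Y\subseteq L(B)$. By soundness, any witness of the might-conditional stores this solution in $\mathbf w$, and the solution then satisfies $\omega$. Conversely, if the solution $B$ satisfies $\omega$, then $T_B$ is a witness. The size and depth are computed as above. ∎

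## C Limits of the Reduction

### C.1 Proof of Theorem 2

Let $\chi_A$ be the complete term over $N$ that describes the world $A$. For $p\in D$, let $\ell$ be the literal on $p$ that is false at $A$, and put
$$\mathsf{Free}(p,A)=\chi_A\mathrel{\Diamond\!\to}(\ell\mathrel{\Box\!\to}\chi_{A^p}).$$

**Step 1.** *$S\models\mathsf{Free}(p,A)$ if and only if $L(A)\subseteq L(A^p)$.*

Suppose that $L(A)\subseteq L(A^p)$, and let $W=(V\setminus N)\cup A$. The state $T=(C[A],W)$ is at least as close to $S$ as every $\chi_A$-state, so it is $\chi_A$-closest. All of $C[A]$ stays true when $p$ is flipped, since the equations of variables outside $D$ are equivalent to literals on other atoms. So $(C[A],W\Delta\{p\})$ is strictly closer to $T$ than any $\ell$-state with a different valuation. Hence $T\models\ell\mathrel{\Box\!\to}\chi_{A^p}$.

Suppose instead that $q\in L(A)\setminus L(A^p)$. Let $T$ be any $\chi_A$-closest state. Its base contains $\epsilon_q$, by Proposition 1(a). The formula $\epsilon_q\wedge\ell$ is satisfiable: if $q=p$ because $f_p$ is non-constant, and otherwise by choosing the value of $q$ last. By Proposition 1(b), some state $\ell$-closest to $T$ retains $\epsilon_q$. That state falsifies $\chi_{A^p}$.

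**Step 2.** *Let $S,S'$ be acyclic with signature $(N,D)$. If every $\mathsf{Free}$ formula true at $S$ is true at $S'$, then $L=L'$.* Primes refer to $S'$.

Enumerate $D$ in reverse topological order for $S$. We prove two statements for every initial segment $Y$, by induction:

(i) for $q\in D\setminus Y$, the truth value of $f'_q$ does not depend on the variables in $Y$;

(ii) for $q\in Y$, the formulas $f_q$ and $f'_q$ are equivalent.

Both are trivial for $Y=\emptyset$. Assume them for $Y$, and let $p$ be the next variable. Take any world $B$ with $p\notin L(B)$. By resetting the variables of $Y$ in topological order, we obtain a world $A$ that agrees with $B$ outside $Y$ and has $L(A)\cap Y=\emptyset$.

The formula $f_p$ mentions no variable of $Y$, so $p\notin L(A)$. The equations of $S$ for $D\setminus(Y\cup\{p\})$ do not mention $p$. Hence $L(A)\subseteq L(A^p)$. By Step 1 and the hypothesis, $L'(A)\subseteq L'(A^p)$. Using (i), we conclude that
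$$L'(B)\setminus Y\subseteq L'(B^p)\quad\text{whenever }p\notin L(B).\tag{4}$$
By (1) and (4), $p\notin L(B)$ implies $p\notin L'(B)$. Each of $\epsilon_p$ and $\epsilon'_p$ fails at exactly one world of every pair $\{B,B^p\}$. So they are equivalent, which extends (ii).

To extend (i), suppose that $f'_q(B)\neq f'_q(B^p)$ for some world $B$ and some $q\in D\setminus(Y\cup\{p\})$. Exchanging $B$ and $B^p$ if necessary, assume that $p\notin L(B)$. Since $S'$ is acyclic, $f'_p$ does not mention $q$. As $f_p$ is equivalent to $f'_p$, flipping $q$ preserves both assumptions on $B$. We may thus also assume that $q\in L'(B)$. But then $q\notin L'(B^p)$, contradicting (4).

**Step 3.** For each acyclic $S=(C,V)$ with signature $(N,D)$, let $\delta_S$ be the conjunction of $\chi_{V\cap N}$ and all $\mathsf{Free}$ formulas true at $S$. There are finitely many such conjunctions. Take the disjunction of the $\delta_S$ over those $S$ at which $\lambda$ is an actual cause of $\omega$.

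Each such state satisfies its own disjunct. Conversely, let $S'$ be a state as in the theorem that satisfies a disjunct $\delta_S$. Then $V'\cap N=V\cap N$, and $L'=L$ by Step 2. So $M'=M$, and Lemma 1 shows that $\lambda$ is an actual cause of $\omega$ at $S'$. ∎

### C.2 Proof of Theorem 3

Let $\varphi$ be a candidate formula, and let $F$ be the finite set of formulas that occur under $\triangle$ in $\varphi$. In each case we give two states that agree on $\varphi$ but have different causal verdicts. We may assume that their equations lie outside $F$, after prefixing the right-hand sides with enough double negations.

The empty term is never a "but" condition for a true effect, because the actual world remains a solution when variables are fixed at their actual values. So, in the cases below, $x$ is an actual cause exactly when it is a "but" condition.

We use two invariance properties.

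**Fact 3.** *If $\kappa,\kappa'\notin F$ are logically equivalent, exchanging them in the base of a state preserves the truth value of $\varphi$.*

Exchanging them in all bases is a bijection of $\mathbf S$. It preserves valuations, the ternary similarity relation and membership of the formulas of $F$. The fact follows by induction on the subformulas of $\varphi$.

**Fact 4.** *Let $\kappa\notin F$ be equivalent to an atom $r$. For a state $T$, let $T^+$ result from adding $\kappa$ to its base if $r$ is true at $T$, and let $T^+=T$ otherwise. Then $T$ and $T^+$ agree on $\varphi$.*

We use induction on subformulas, for all $T$ at once. Only the case $\alpha\mathrel{\Box\!\to}\beta$ needs an argument. Call a state $T'$ *full* if $T'=(T')^+$.

From any reference state, $(T')^+$ is at least as close as $T'$, and by induction the two agree on $\alpha$ and $\beta$. So if $T'$ is $\alpha$-closest, then so is $(T')^+$. Moreover, a full $\alpha$-state is $\alpha$-closest exactly when no full $\alpha$-state is strictly closer. The conditional can therefore be evaluated over full states alone.

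It remains to compare $\preceq_T$ and $\preceq_{T^+}$ on full states, when $T=(K,W)$ and $r\in W$. For full states $(K_1,W_1)$ and $(K_2,W_2)$, the second relation adds at most the requirement that $\kappa\in K_1$ imply $\kappa\in K_2$. This says that $r\in W_1$ implies $r\in W_2$, which already follows from $W\Delta W_2\subseteq W\Delta W_1$. So the two relations coincide on full states, and Fact 4 follows.

**(a)** Let $V=\{u,x,y\}$ and
$$C_1=\{x\leftrightarrow u,\ y\leftrightarrow(x\wedge u)\},\qquad C_2=\{y\leftrightarrow u,\ x\leftrightarrow(y\wedge u)\}.$$
Setting $x$ to false falsifies $y$ under $C_1$. Under $C_2$, the variable $y$ stays true whether or not it is fixed. So $x$ is an actual cause of $y$ at $(C_1,V)$ only.

The equations of $C_1$ violated by each nonempty change to $V$ within $N$ are as follows.

| Changed variables | $u$ | $x$ | $y$ | $u,x$ | $u,y$ | $x,y$ | $u,x,y$ |
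|---|---|---|---|---|---|---|---|
| Violated equations | $\epsilon_x,\epsilon_y$ | $\epsilon_x,\epsilon_y$ | $\epsilon_y$ | $\epsilon_y$ | $\epsilon_x$ | $\epsilon_x$ | none |

Whenever one nonempty change is strictly included in another, the smaller one violates an equation that the larger one does not. By symmetry, the same holds for $C_2$. Hence, for $i=1,2$ and all valuations with $V\Delta W'\subseteq V\Delta W$,
$$C_i[W]\subseteq C_i[W']\iff W'\cap N\in\{V,\ W\cap N\}.\tag{5}$$

Let $\alpha\mathrel{\Box\!\to}\beta$ occur in a formula $\varphi$ of depth one. Adding members of $C_1\cup C_2$ to a base does not affect $\alpha$ or $\beta$. So an $\alpha$-state $(K,W)$ is $\alpha$-closest to $(C_i,V)$ exactly when both of the following hold:

- $C_i[W]\subseteq K$;
- no $\alpha$-state $(K',W')$ has $V\Delta W'\subsetneq V\Delta W$ and $C_i[W]\subseteq C_i[W']$.

By (5), the second condition does not depend on $i$. The first can always be met by enlarging $K$, without changing the values of $\alpha$ and $\beta$. Thus a closest state falsifying $\beta$ exists for $i=1$ exactly when one exists for $i=2$. The two states also agree on atoms and on $\triangle\kappa$ for $\kappa\in F$. So they agree on $\varphi$.

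**(b)** Let $V=\{x,y\}$ and
$$C_1=\{x\leftrightarrow\top,\ y\leftrightarrow x\},\qquad C_2=\{y\leftrightarrow\top,\ x\leftrightarrow y\}.$$
As in (a), $x$ is an actual cause of $y$ at $(C_1,V)$ only. By Fact 4, deleting the constant equation from either base does not change the value of $\varphi$. The two remaining equations are equivalent, so Fact 3 shows that the states agree on $\varphi$.

**(c)** Let $V=\{x,y,z\}$ and
$$C_1=\{y\leftrightarrow x,\ z\leftrightarrow y,\ x\leftrightarrow z\},\qquad C_2=\{x\leftrightarrow y,\ y\leftrightarrow z,\ z\leftrightarrow x\}.$$
The two states agree on $\varphi$ by three applications of Fact 3.

Under $C_1$, set $x$ to false and fix $z$ at true. The only solution makes $y$ false, so $x$ is an actual cause of $z\to y$.

Under $C_2$, every intervention that sets $x$ breaks the cycle and so has a solution. If the other variables are only fixed at their actual values, then in that solution either $y$ is fixed at true or $y\leftrightarrow z$ holds. In both cases $z\to y$ is true. So $x$ is not an actual cause. ∎
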